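# Sharp comparison theorems for conjugate gradient methods for generalized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan stated, in answer to a conjecture of Björck, that his conjugate gradient method for generalized least squares problems is at every step at least as good as the 2-cyclic SOR method. We give a counterexample and prove a sharp replacement. A two-stage conjugate gradient method, which solves with the two diagonal blocks of the covariance matrix but not with the whole matrix, has a residual at most $\sqrt{1+\varepsilon^2}$ times that of SOR. This holds for every positive-definite covariance and every relaxation parameter. The length of the second stage depends only on $\varepsilon$ and on the correlation between the blocks. For a fixed number of SOR sweeps and unrestricted dimension, no deterministic method with the same operations makes $\varepsilon$ decay faster. We also determine the exact worst-case convergence factor of deterministic methods that alternate their matrix-vector products, for any even number of products with the data matrix per use of the covariance matrix. It is attained by a polynomially preconditioned conjugate gradient method. All results assume exact arithmetic.

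*Keywords:* Generalized least squares problems; Preconditioned conjugate gradient method; SOR method; Lower bounds

*AMS classification:* 65F10; 65F20; 65Y20

## 1. Introduction

We consider the generalized least squares problem

$$\min_{x\in\mathbb R^n}R(x),\qquad R(x)=\|b-Ax\|_{W^{-1}}, \tag{1.1}$$

in which $A\in\mathbb R^{m\times n}$ has rank $n<m$, the matrix $W$ is symmetric and positive definite, and $\|v\|_B^2=v^{\rm T}Bv$. We denote the solution by $x^*$ and put $E(x)=\|A(x-x^*)\|_{W^{-1}}$, so that $R(x)^2=R(x^*)^2+E(x)^2$.

Large problems of this kind can be solved by block iterations built on a nonsingular $n\times n$ submatrix $A_1$ of $A$. For $W=I$, Freund [4] proved that the conjugate gradient (CG) method is at every step at least as good as block SOR. Related comparisons are in [7, 9]. Björck conjectured that Freund's result extends to (1.1), and Theorem 4.1 of Yuan [14] asserts that

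$$R(x_{\rm CG}^{(k)})\le R(x_{\rm SOR}^{(k+1)}),\qquad k=0,1,\dots, \tag{1.2}$$

for a CG method that never solves with $W$. Rank deficient problems are considered in [15].

The CG method of [14] does not minimize $R$, and (1.2) is false for it (Example 2.3). If $W$ is block diagonal, a scaling reduces the problem to Freund's setting. The difficulty lies in the off-diagonal block of $W$, because then even the evaluation of $R$ calls for a coupled solve. We prove two comparison results which allow for this block.

The first is a comparison with SOR on each individual problem. Let $\gamma<1$ be the largest canonical correlation between the two blocks of $W$, and let $\rho=\gamma/(1+\sqrt{1-\gamma^2})$. We give a method that solves with $A_1$ and the diagonal blocks of $W$, stores $O(k)$ vectors, and satisfies

$$R(x^{(k,d)})\le\sqrt{1+\varepsilon^2}\;R(x_{\rm SOR}^{(k+1)}),\qquad \varepsilon=\frac{2\gamma^2}{1-\gamma^2}\,\rho^{2d},$$

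for all relaxation parameters (Theorem 3.1). Here $d$ is the number of steps in a second stage, which does not use $A$. For fixed $k\ge1$, the rate $\rho$ per product is optimal among deterministic methods in large dimension (Theorem 3.2). In particular, for $\gamma>0$ no such method can guarantee (1.2) with a number of products independent of the dimension.

The second is a worst-case comparison with arbitrary deterministic methods. Scaman et al. [12] and Salim et al. [11] found, up to constant factors, how many products with the Hessian and with the constraint matrix a linear span method needs for a strongly convex problem with equality constraints. The dual of (1.1) is such a problem. For (1.1) we determine the optimal convergence factor itself, for methods that alternate their products and make $2q$ products involving $A$ per use of $W$ (Theorem 4.2). The factor does not improve when solves with $W$ are allowed. For methods that do not alternate, the lower bound holds with $2q+1$ in place of $2q$.

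Section 2 recalls the two methods of [14]. Sections 3 and 4 contain the two comparisons, and Section 5 gives remarks and open problems. Exact arithmetic is assumed throughout.

## 2. Yuan's conjugate gradient method and SOR method

### 2.1. The conjugate gradient method

Write

$$A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\qquad W=\begin{pmatrix}W_{11}&W_{12}\\W_{12}^{\rm T}&W_{22}\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\b_2\end{pmatrix},$$

and let $\mathbb R^m=X\oplus Y$ be the corresponding splitting into two blocks. Put

$$P=A_2A_1^{-1},\qquad Z=\begin{pmatrix}P^{\rm T}\\-I\end{pmatrix},\qquad S=Z^{\rm T}WZ,\qquad c=b_2-Pb_1,$$

$$F=W_{11}P^{\rm T}-W_{12},\qquad C=W_{22}-W_{12}^{\rm T}W_{11}^{-1}W_{12},\qquad x(y)=A_1^{-1}(b_1+Fy).$$

The lower right block of $W^{-1}$ is $C^{-1}$. The CG method of [14] applies CG to $Sy=c$ from $y=0$ and returns $x(y)$.

We use three standard facts [5] about CG for a positive-definite matrix $B$ with a positive-definite preconditioner $D$:

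- The $k$th iterate minimizes the $B$-norm of the error over the $k$th affine Krylov space.
- This norm is at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$ times its initial value, where $\kappa$ bounds the ratio of the extreme eigenvalues of $D^{-1}B$.
- The error is zero once $k$ reaches the number of distinct eigenvalues of $D^{-1}B$.

We also use the elementary formula

$$\min_z\big(\|z\|^2+\|c-Gz\|_{C^{-1}}^2\big)=c^{\rm T}(C+GG^{\rm T})^{-1}c, \tag{2.1}$$

valid for any matrix $G$ with $m-n$ rows. The minimizer is $z=G^{\rm T}(C+GG^{\rm T})^{-1}c$.

**Lemma 2.1.** *We have $S=C+F^{\rm T}W_{11}^{-1}F$ and*

$$R\big(A_1^{-1}(b_1+h)\big)^2=\|h\|_{W_{11}^{-1}}^2+\|c-F^{\rm T}W_{11}^{-1}h\|_{C^{-1}}^2. \tag{2.2}$$

*If $y^*=S^{-1}c$, then $x^*=x(y^*)$, $R(x^*)=\|y^*\|_S$, and for every $y$*

$$E(x(y))^2+\|y-y^*\|_S^2=\|c-Sy\|_{C^{-1}}^2. \tag{2.3}$$

**Proof.** The formula for $S$ follows by multiplying out. The residual in (2.2) has blocks $-h$ and $c-Ph$, so (2.2) follows from the block Cholesky factorization of $W$. Formula (2.1) with $G=F^{\rm T}W_{11}^{-1/2}$ gives $x^*$ and $R(x^*)$. For $h=Fy$, (2.2) becomes

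$$R(x(y))^2=y^{\rm T}(S-C)y+\|c-Sy+Cy\|_{C^{-1}}^2=\|c-Sy\|_{C^{-1}}^2+\|y^*\|_S^2-\|y-y^*\|_S^2,$$

which is (2.3). □

### 2.2. The SOR method

With two evident misprints corrected, the 2-cyclic SOR method of [14] is

$$\begin{aligned}
x^{(k+1)}&=(1-\omega)x^{(k)}+\omega\,x(r_2^{(k)}),\\
r_2^{(k+1)}&=(1-\omega)r_2^{(k)}+\omega W_{22}^{-1}\big(b_2-W_{12}^{\rm T}r_1^{(k)}-A_2x^{(k+1)}\big),\\
r_1^{(k+1)}&=(1-\omega)r_1^{(k)}-\omega P^{\rm T}r_2^{(k+1)}.
\end{aligned}$$

We always start it where CG starts, at $r_1^{(0)}=0$, $r_2^{(0)}=0$, $x^{(0)}=x(0)$. Let

$$\mathcal K_k=\operatorname{span}\{(W_{22}^{-1}S)^jW_{22}^{-1}c:\ 0\le j<k\}.$$

**Lemma 2.2.** *For every $\omega$ we have $x_{\rm SOR}^{(k+1)}=x(u^{(k+1)})$ with $u^{(k+1)}\in\mathcal K_k$, and $u^{(2)}=\omega^2W_{22}^{-1}c$. The iteration converges for all $b$ if and only if*

$$0<\omega<\frac2{1+a},\qquad a=\sqrt{\max\{0,\lambda_{\max}(W_{22}^{-1}S)-1\}}. \tag{2.4}$$

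**Proof.** Set $u^{(0)}=0$ and $u^{(k+1)}=(1-\omega)u^{(k)}+\omega r_2^{(k)}$. Induction gives $x^{(k)}=x(u^{(k)})$ and $r_1^{(k)}=-P^{\rm T}u^{(k+1)}$. Since $S=PF-W_{12}^{\rm T}P^{\rm T}+W_{22}$,

$$r_2^{(k+1)}=(1-\omega)r_2^{(k)}+\omega\big[u^{(k+1)}+W_{22}^{-1}(c-Su^{(k+1)})\big].$$

The first two assertions follow. Along an eigenvector of $I-W_{22}^{-1}S$ with eigenvalue $\nu<1$, the recurrence for $(u,r_2)$ has Young's characteristic equation [13]

$$(\lambda+\omega-1)^2=\lambda\omega^2\nu. \tag{2.5}$$

Both roots lie in the open unit disc exactly when $|1-\omega|<1$ and $(2-\omega)^2+\omega^2\nu>0$. This gives (2.4). □

**Example 2.3.** Let $W=I$, $A=(1,2,2)^{\rm T}$, $A_1=1$ and $b=(0,2,-1)^{\rm T}$. Then $x^{(0)}=0$, $Fc=2$, $c^{\rm T}c=5$, $c^{\rm T}Sc=9$ and $R(x)^2=5-4x+9x^2$. Hence $x_{\rm CG}^{(1)}=10/9$. The optimal relaxation parameter of [14, Theorem 3.2] is $1/2$, and it gives $x_{\rm SOR}^{(2)}=1/2$. Thus

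$$R(x_{\rm CG}^{(1)})^2=\tfrac{35}3>\tfrac{21}4=R(x_{\rm SOR}^{(2)})^2,$$

contrary to (1.2). Since $x^*=2/9$, we also have $E(x_{\rm CG}^{(1)})=4E(x^{(0)})$, contrary to the error bound (4.3) of [14].

## 3. Comparison with SOR-type methods

Define

$$\gamma=\|W_{11}^{-1/2}W_{12}W_{22}^{-1/2}\|_2<1,\qquad \rho=\frac{\gamma}{1+\sqrt{1-\gamma^2}}.$$

Then

$$(1-\gamma^2)W_{22}\preceq C\preceq W_{22},\qquad \gamma=\frac{2\rho}{1+\rho^2},\qquad \rho^2=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}. \tag{3.1}$$

The next algorithm first builds the space $x(\mathcal K_k)$, which contains the SOR iterates. It then minimizes $R$ approximately on that space.

**Algorithm 3.1 (two-stage CG).**

(1) Apply $k$ steps of CG with preconditioner $W_{22}$ to $Sy=c$, starting from $0$. Let $y_k$ be the result and $p_i$ the search directions.

(2) Orthonormalize the vectors $Fp_i$ in the $W_{11}^{-1}$ inner product, discarding dependent ones. Call the resulting matrix $H$, and set $G=F^{\rm T}W_{11}^{-1}H=PH-W_{12}^{\rm T}W_{11}^{-1}H$.

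(3) With $S_k=C+GG^{\rm T}$ and $D_k=W_{22}+GG^{\rm T}$, apply $d$ steps of CG with preconditioner $D_k$ to $S_k\eta=c$, starting from $y_k$. Let $\eta_d$ be the result.

(4) Set $z=G^{\rm T}[\eta_d+D_k^{-1}(c-S_k\eta_d)]$ and $x^{(k,d)}=A_1^{-1}(b_1+Hz)$.

We call a product of a vector with $P$, $P^{\rm T}$, $W_{12}$ or $W_{12}^{\rm T}$ a *coupling product*. An SOR sweep needs four of them. So does each step in (1), which yields $Fp_i$ and $PFp_i$ along the way. The whole algorithm needs at most $5k+2d+3$ coupling products. Solves with $D_k$ reduce, by the Woodbury formula, to solves with $W_{22}$ and with one matrix of order at most $k$.

**Theorem 3.1.** *Let $k\ge1$, $d\ge0$ and $\varepsilon=2\gamma^2\rho^{2d}/(1-\gamma^2)$. For every $u\in\mathcal K_k$,*

$$R(x^{(k,d)})^2\le R(x(u))^2+\varepsilon^2\min\big\{R(x(u))^2,\ \|c-Su\|_{C^{-1}}^2\big\}. \tag{3.2}$$

*In particular, for every $\omega$,*

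$$R(x^{(k,d)})\le\sqrt{1+\varepsilon^2}\;R(x_{\rm SOR}^{(j+1)}),\qquad 0\le j\le k. \tag{3.3}$$

*If $W_{12}=0$ or $d>\operatorname{rank}W_{12}$, both inequalities hold with $\varepsilon=0$.*

The second entry of the minimum shows that the excess in (3.2) also tends to zero as the competing iteration converges.

**Proof.** Let $\bar x$ minimize $R$ on $x(\mathcal K_k)$, and let $\bar\eta=S_k^{-1}c$. The columns of $H$ span $F\mathcal K_k$. By (2.2) and (2.1),

$$\bar x=A_1^{-1}(b_1+H\bar z),\qquad \bar z=G^{\rm T}\bar\eta,\qquad R(\bar x)^2=c^{\rm T}S_k^{-1}c.$$

Since $W_{11}^{-1/2}H$ has orthonormal columns, $S_k\preceq S$. Therefore

$$\|y_k-\bar\eta\|_{S_k}^2\le y_k^{\rm T}Sy_k-2c^{\rm T}y_k+R(\bar x)^2=\|y_k-y^*\|_S^2+E(\bar x)^2.$$

Here $E(\bar x)\le E(x(u))$, and $\|y_k-y^*\|_S$ is bounded by both $\|y^*\|_S$ and $\|u-y^*\|_S$. Lemma 2.1 now gives

$$\|y_k-\bar\eta\|_{S_k}^2\le\min\big\{R(x(u))^2,\ \|c-Su\|_{C^{-1}}^2\big\}. \tag{3.4}$$

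By (3.1), the eigenvalues of $D_k^{-1}S_k$ lie in $[1-\gamma^2,1]$. Hence $e=\eta_d-\bar\eta$ satisfies

$$\|e\|_C\le\|e\|_{S_k}\le2\rho^{2d}\|y_k-\bar\eta\|_{S_k}. \tag{3.5}$$

At most $\operatorname{rank}W_{12}$ of these eigenvalues differ from $1$, so $e=0$ if $d>\operatorname{rank}W_{12}$.

Finally put $s=(W_{22}-C)e$ and $B=I+G^{\rm T}W_{22}^{-1}G$. Step (4) gives

$$z-\bar z=G^{\rm T}D_k^{-1}s=B^{-1}G^{\rm T}W_{22}^{-1}s.$$

We have $(1-\lambda)^2/\lambda\le\gamma^4/(1-\gamma^2)$ on $[1-\gamma^2,1]$. Together with the Woodbury formula, this yields

$$\|z-\bar z\|_B^2=s^{\rm T}(W_{22}^{-1}-D_k^{-1})s\le\|s\|_{W_{22}^{-1}}^2\le\frac{\gamma^4}{1-\gamma^2}\|e\|_C^2.$$

Consequently

$$R(x^{(k,d)})^2-R(\bar x)^2=\|z-\bar z\|^2+\|G(z-\bar z)\|_{C^{-1}}^2\le\frac{\|z-\bar z\|_B^2}{1-\gamma^2}\le\frac{\gamma^4}{(1-\gamma^2)^2}\|e\|_C^2.$$

With (3.4), (3.5) and $R(\bar x)\le R(x(u))$, this proves (3.2) and the last assertion. Lemma 2.2 gives (3.3). □

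We next show that the rate cannot be improved. A method is *deterministic* if each product it requests, and its output, are functions of the given data and the earlier answers. No linearity is assumed. Here and in Section 4 we build a hard problem while the method runs, by means of new orthogonal vectors. This device is classical; see Nemirovsky [10].

**Theorem 3.2.** *Let $0<\gamma<1$ and $n,m-n\ge2Q+6$. Suppose a deterministic method is given $b$, $A_1$, $W_{11}$ and $W_{22}$, makes at most $Q$ coupling products, and returns $x$. Then there is a problem with $A_1=I$, $W_{11}=I$, $W_{22}=I$, $\|W_{12}\|_2\le\gamma$ and $\|P\|_2\le2$, and there is an $\omega$ satisfying (2.4), such that*

$$x_{\rm SOR}^{(2)}=x^*,\qquad E(x)\ge\frac{\gamma^2(1-\rho)^4}{160}\,\rho^{Q+2}R(x^*)>0.$$

**Proof.** *Step 1: two problems with the same answers.* Choose orthonormal $c,c'\in Y$ and a unit vector $z_*\in X$. Put $b=c$ and $u=(c+c')/6$. The problem will be

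$$W=I-\frac\gamma2(U+U^{\rm T}),\qquad U=\sum_{i=1}^Nz_if_i^{\rm T},\qquad P^{\rm T}=W_{12}+z_*u^{\rm T}.$$

The $z_i$ will be orthonormal, the $f_i$ will be orthonormal, and $z_i,f_i$ will lie in opposite blocks. The stated conditions on $W$ and $P$ then hold. A coupling product with a vector $w$, which lies in one block, is determined by $(U+U^{\rm T})w$.

Let $\mathcal V_i=\operatorname{span}\{c,c',z_1,\dots,z_i\}$, and let $\mathcal F_i$ be the orthogonal complement of $f_1,\dots,f_i$ in $\mathcal V_i$. Inductively, $\mathcal F_i$ is two-dimensional and is the sum of its intersections with $X$ and $Y$.

When the method presents its $i$th vector $w_i$, choose a unit vector $f_i\in\mathcal F_{i-1}$, lying in one block, such that the projection of $w_i$ on $\mathcal F_{i-1}$ is a multiple of $f_i$. Choose a unit vector $z_i$ in the other block, orthogonal to $\mathcal V_{i-1}$, $z_*$ and all vectors presented so far. Then $w_i$ is orthogonal to $\mathcal F_i$ and to all later $z_j$, and hence to all later $f_j$. So the first $i$ terms of $U$ determine the answer.

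After the method stops, make at most two further steps with $f_i\in X$, so that $\mathcal F_N\subset Y$ and $N\le Q+2$. This defines the first problem. The second is obtained by one more step, which adds $zf^{\rm T}$ to $U$; the unit vector $f\in\mathcal F_N$ is chosen in Step 3. The method returns the same $x$ for both problems.

*Step 2: SOR solves both problems.* The argument is the same for both, so consider the first. Let $E_0=(c,c')$, and let the columns of $E_1$ be an orthonormal basis of $\mathcal F_N$. On the invariant subspace $\mathcal V_N$, (3.1) gives

$$(1+\rho^2)W=(I-\rho U)^{\rm T}(I-\rho U)+\rho^2E_1E_1^{\rm T}. \tag{3.6}$$

Let $\Gamma=E_0^{\rm T}W^{-1}E_0=E_0^{\rm T}C^{-1}E_0$. From $C\preceq I$, (3.6) and $U^{\rm T}E_0=0$ we get $I\preceq\Gamma\preceq(1+\rho^2)I\preceq2I$. Thus

$$\tfrac12\le\Gamma_{11}+\Gamma_{12}\le\tfrac52,\qquad 1\le\delta:=1+u^{\rm T}C^{-1}u\le\tfrac{10}9.$$

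Since $F=z_*u^{\rm T}$ and $S=C+uu^{\rm T}$,

$$x^*=(u^{\rm T}S^{-1}c)z_*=\frac{\Gamma_{11}+\Gamma_{12}}{6\delta}z_*,\qquad x_{\rm SOR}^{(2)}=\frac{\omega^2}6z_*.$$

These vectors agree for some $\omega$ with $0<\omega\le\sqrt{5/2}<8/5$. This $\omega$ satisfies (2.4), because $a\le\|u\|<1/4$. Also $0<R(x^*)^2=c^{\rm T}S^{-1}c\le2$.

*Step 3: the two solutions are far apart.* In the basis $c,c',z_1,\dots,z_N$, the matrix $U$ is strictly triangular, so $\det(I-\rho U)=1$. Also $\|(I-\rho U)^{-1}\|_2\le(1-\rho)^{-1}$. Taking determinants on $\mathcal V_N$ in (3.6), we obtain

$$(1+\rho^2)^{N+2}\det W\le\Big(1+\frac{\rho^2}{(1-\rho)^2}\Big)^2\le(1-\rho)^{-4}.$$

Next, $Wf_i+\frac\gamma2z_i\in\mathcal V_{i-1}$, so the matrix $(z_j^{\rm T}Wf_i)$ is triangular with diagonal entries $-\gamma/2$.

Jacobi's identity [6, Section 0.8.4] says that a leading principal minor of the inverse of a matrix equals the complementary minor of the matrix divided by its determinant. Apply it to $(E_0,z_1,\dots,z_N)^{\rm T}W(E_1,f_1,\dots,f_N)$. It gives

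$$|\det(E_1^{\rm T}C^{-1}E_0)|=\frac{(\gamma/2)^N}{\det W}\ge(1-\rho)^4\rho^N.$$

Now $S^{-1}u=C^{-1}u/\delta$, and $S^{-1}c-C^{-1}c$ is a multiple of $C^{-1}u$. Hence

$$\|E_1^{\rm T}S^{-1}c\|\,\|E_1^{\rm T}S^{-1}u\|\ge\big|\det\big(E_1^{\rm T}S^{-1}(c,u)\big)\big|\ge\frac{(1-\rho)^4\rho^N}{6\delta}.$$

Choose $f$ to bisect the smaller angle between the lines spanned by the projections of $S^{-1}c$ and $S^{-1}u$ on $\mathcal F_N$. Then $|f^{\rm T}S^{-1}c|\,|f^{\rm T}S^{-1}u|$ is at least half of the product on the left.

In the second problem, $S$ is replaced by the positive-definite matrix $S-\frac{\gamma^2}4ff^{\rm T}$. By the Sherman–Morrison formula, the distance between the two solutions is at least

$$\frac{\gamma^2}4|f^{\rm T}S^{-1}c|\,|f^{\rm T}S^{-1}u|\ge\frac{3\gamma^2}{160}(1-\rho)^4\rho^N.$$

For one of the problems, $\|x-x^*\|$ is at least half of this. Finally, $E(x)\ge\|x-x^*\|$ by (2.2), while $R(x^*)\le\sqrt2$ and $3/(320\sqrt2)>1/160$. □

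**Corollary 3.3.** *Fix $k\ge1$ and $0<\gamma<1$. Let $\varepsilon(Q)$ be the infimum of those $\varepsilon\ge0$ for which some method as in Theorem 3.2 guarantees (3.3) for all $\omega$ in (2.4), on problems of all dimensions with correlation at most $\gamma$. Then $\varepsilon(Q)>0$ for all $Q$, and $\varepsilon(Q)=\Theta(\rho^Q)$ as $Q\to\infty$, with constants depending only on $k$ and $\gamma$.*

**Proof.** For the lower bound, use Theorem 3.2 with $j=1$ in (3.3). For the upper bound, use Theorem 3.1 with $d=\lfloor(Q-5k-3)/2\rfloor$. □

## 4. Optimality of the preconditioned conjugate gradient method

For $\alpha>0$ and $\beta\ge1$, let $\mathcal C(\alpha,\beta)$ consist of the problems, of any dimension, with

$$\|P\|_2\le\alpha,\qquad I\preceq W\preceq\beta I,\qquad R(x^*)>0.$$

These are the parameters used in [14]. Define $\phi>0$ and $\tau(\ell)$, for $\ell\ge0$, by

$$\sinh\phi=\frac1\alpha,\qquad \tanh\frac{\tau(\ell)}2=\frac1{\sqrt\beta}\tanh\frac{\ell\phi}2. \tag{4.1}$$

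Then $\tau(0)=0$ and $\tau'(\ell)=\phi\sqrt\beta/\big(\beta+(\beta-1)\sinh^2(\ell\phi/2)\big)$. Thus $\tau$ is increasing and concave.

A *$(K,M)$-method* is a deterministic method that is given $b$, $A_1$, $\alpha$ and $\beta$, and makes at most $M$ products with $P$ or $P^{\rm T}$ and at most $K$ *calls to $W$*. In a call it chooses a vector $w$ and a function $f$, and receives $f(W)w$. Both products and solves with $W$ are therefore calls.

The method is *alternating* if its products with $P$ and $P^{\rm T}$ alternate, and at least one of them lies between any two calls to $W$.

The following algorithm uses the classical Chebyshev preconditioner [8], as do [11, 12]. We write $T_q$ for the Chebyshev polynomial of degree $q$.

**Algorithm 4.1 (polynomially preconditioned CG).**

(1) Choose an integer $q\ge1$, and define the polynomial $\pi$ of degree $q-1$ by

$$\lambda\pi(\lambda)=1-\frac{T_q\big(1+2(1-\lambda)/\alpha^2\big)}{T_q(1+2/\alpha^2)}.$$

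(2) Apply $K$ steps of CG to $Sy=c$ from $0$, with $\pi(I+PP^{\rm T})$ as the inverse of the preconditioner.

(3) Return $x(y)$, where $y$ is the last iterate.

For $q=1$ this is the CG method of [14]. The vector $Fy$ is accumulated during (2), since $Fp$ is the first block of $WZp$. The last product with $P$ is not needed. Counting the product that forms $c$, we have an alternating $(K,2qK)$-method.

For the lower bound we use a chain, as in [11, 12]. Our chain is cut into cells of arbitrary lengths, and a cell of length $\ell$ contributes exactly $\tau(\ell)$ to the decay exponent of the solution, whatever its neighbours are. The construction is modelled on matched sections in ladder networks.

Let $L$ be even. For $1\le j\le L$, *link* $j$ joins the nodes $j-1$ and $j$. Let $j'$ be the even one of these nodes and $j''$ the odd one. Link $j$ carries two vectors $e_j,o_j$, and together these vectors form an orthonormal basis of $\mathbb R^{2L}$. Put $v_0=e_1$ and $v_L=e_L$. For $0<j<L$, define $v_j$ with the plus sign and $g_j$ with the minus sign in

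$$\frac{e_j\pm e_{j+1}}{\sqrt2}\quad(j\text{ even}),\qquad \frac{o_j\pm o_{j+1}}{\sqrt2}\quad(j\text{ odd}).$$

Let $X$ be spanned by the $v_j$ with $j$ odd and the $g_j$ with $j$ even. Let $Y$ be spanned by the remaining $L+1$ vectors. Take $A_1=I$, $b=v_0$ and

$$Pg_j=0\quad(j\text{ even}),\qquad Pv_j=\alpha(\theta_{j+1}v_{j+1}-\theta_{j-1}v_{j-1})\quad(j\text{ odd}),$$

where $\theta_0=\theta_L=1/\sqrt2$ and $\theta_j=1/2$ otherwise. Applying $(s-t)^2\le2s^2+2t^2$ to each coordinate of $P^{\rm T}y$ shows that $\|P\|_2\le\alpha$.

For sequences $\xi,\eta$ indexed by the nodes, define

$$r(\xi)=\sum_{j=1}^L\big[\xi_{j'}e_j+\alpha(\xi_{j-1}-\xi_j)o_j\big],\qquad s(\eta)=\sum_{j=1}^L\big[\alpha(\eta_{j-1}-\eta_j)e_j+\eta_{j''}o_j\big].$$

For either parity of $j$, the contribution of link $j$ to $r(\xi)^{\rm T}s(\eta)$ is

$$\alpha(\xi_{j-1}\eta_{j-1}-\xi_j\eta_j). \tag{4.2}$$

Let $h_j=(\cosh\phi)^{-1/2}$ for even $j$ and $h_j=(\cosh\phi)^{1/2}$ for odd $j$. If $\psi''=\psi$, then

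$$\xi_j=h_j\psi(j\phi),\quad \eta_j=-\psi'(j\phi)/h_j\qquad\text{satisfy}\qquad r(\xi)=s(\eta). \tag{4.3}$$

Indeed, write $j'\phi=t$ and $j''\phi=t\pm\phi$. Equality of the coefficients of $e_j$ and of $o_j$ then amounts to the addition formulas

$$\psi'(t\pm\phi)=\psi'(t)\cosh\phi\pm\psi(t)\sinh\phi,\qquad \psi(t)=\psi(t\pm\phi)\cosh\phi\mp\psi'(t\pm\phi)\sinh\phi.$$

Partition the links into *cells* of consecutive links. The cell $\{j_0+1,\dots,j_1\}$ has length $\ell=j_1-j_0$ and *weight* $\tau(\ell)$. Put $\mu=(j_0+j_1)\phi/2$. Let $w_c$ and $w_s$ be the restrictions to this cell of the vector in (4.3), for $\psi(t)=\cosh(t-\mu)$ and $\psi(t)=\sinh(t-\mu)$ respectively. By (4.2), $w_c^{\rm T}w_s=0$ and $\|w_s\|^2=\alpha\sinh\ell\phi>0$. Define

$$W=I+(\beta-1)\sum_{\text{cells}}\frac{w_sw_s^{\rm T}}{\|w_s\|^2}. \tag{4.4}$$

This matrix is block diagonal with respect to the cells, and its eigenvalues are $1$ and $\beta$.

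**Lemma 4.1.** *The chain problem belongs to $\mathcal C(\alpha,\beta)$. Divide the cells into an initial group of total weight $T$ and a final group of total weight $\Lambda\ge1$. If $b-Ax$ vanishes on the final group, then*

$$E(x)\ge0.9\,e^{-T}R(x^*).$$

**Proof.** The vector $r(\xi)$ is orthogonal to $g_j$ for even $j$, and to $v_j+Pv_j$ for odd $j$. Hence $A^{\rm T}r(\xi)=0$. The map $\xi\mapsto r(\xi)$ is injective on $\mathbb R^{L+1}$, so its range is the whole null space of $A^{\rm T}$. By (4.2), if $\eta_L=0$, then $s(\eta)-\alpha\eta_0v_0$ is orthogonal to this null space, and so lies in the range of $A$.

At each end node $j$ of a cell, let $\sigma_j$ be the total weight of the cells to its right. We claim that there are $\xi,\eta$ with $Wr(\xi)=s(\eta)$ and, at all these nodes,

$$\xi_j=h_j\cosh\sigma_j,\qquad \eta_j=\sqrt\beta\,\sinh\sigma_j/h_j. \tag{4.5}$$

Consider a cell of length $\ell$. Write $t=\ell\phi/2$ and $\tau=\tau(\ell)$, and let $\sigma\pm\tau/2$ be the values of $\sigma_j$ at its left and right ends. Put

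$$\lambda_c=\frac{\cosh\sigma\cosh(\tau/2)}{\cosh t},\qquad \lambda_s=-\frac{\sinh\sigma\sinh(\tau/2)}{\sinh t}.$$

By (4.3), the vector $\lambda_cw_c+\lambda_sw_s$ has the form $r(\xi)$ on the cell, with end values

$$\xi_j/h_j=\lambda_c\cosh t\mp\lambda_s\sinh t=\cosh(\sigma\pm\tau/2).$$

Its image under $W$ is $\lambda_cw_c+\beta\lambda_sw_s$. This has the form $s(\eta)$ on the cell, with end values

$$h_j\eta_j=\pm\lambda_c\sinh t-\beta\lambda_s\cosh t=\sqrt\beta\sinh(\sigma\pm\tau/2),$$

where we used $\tanh t=\sqrt\beta\tanh(\tau/2)$. The sequences of adjacent cells therefore agree at their common node, and the claim follows.

We have $\eta_L=0$ and $\eta_0>0$. The assertion is unchanged when $b$ and $x$ are scaled together, so take $b=\alpha\eta_0v_0$. Then $b-s(\eta)$ lies in the range of $A$, and $A^{\rm T}W^{-1}s(\eta)=0$. Thus $s(\eta)=b-Ax^*$.

By (4.2) and (4.5), the cells to the right of an end node $j$ contribute $\frac12\alpha\sqrt\beta\sinh2\sigma_j$ to $\|s(\eta)\|_{W^{-1}}^2$. In particular $R(x^*)>0$. On the final group, $A(x-x^*)$ coincides with $s(\eta)$. Since $W$ is block diagonal,

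$$\frac{E(x)^2}{R(x^*)^2}\ge\frac{\sinh2\Lambda}{\sinh(2\Lambda+2T)}\ge(1-e^{-4})e^{-2T}.\qquad\square$$

Let $\Delta(K,M)$ be the infimum, over all $(K,M)$-methods, of the supremum of $E(x)/R(x^*)$ on $\mathcal C(\alpha,\beta)$. Let $\Delta_{\rm alt}(K,M)$ be the same infimum over alternating methods.

**Theorem 4.2.** *For all integers $K,q\ge1$,*

$$0.9\,e^{-(K+2)\tau(2q)}\le\Delta_{\rm alt}(K,2qK)\le2\sqrt{(1+\alpha^2)\beta}\;e^{-K\tau(2q)}, \tag{4.6}$$

*and Algorithm 4.1 satisfies the upper bound. Hence*

$$\lim_{K\to\infty}\Delta_{\rm alt}(K,2qK)^{1/K}=\frac{\sqrt\beta-\tanh q\phi}{\sqrt\beta+\tanh q\phi}. \tag{4.7}$$

*For arbitrary $(K,M)$-methods,*

$$\Delta(K,M)\ge0.9\exp\Big[-(K+1)\,\tau\Big(\frac{M+K+2}{K+1}\Big)\Big]. \tag{4.8}$$

**Proof.** *Upper bound.* The matrix $B=I+PP^{\rm T}$ has its spectrum in $[1,1+\alpha^2]$, and $B\preceq S\preceq\beta B$. Since $1+2/\alpha^2=\cosh2\phi$, the eigenvalues of $\pi(B)B$ lie within $1/\cosh2q\phi$ of $1$. Thus $\pi(B)$ is positive definite, and the ratio of the extreme eigenvalues of $\pi(B)S$ is at most

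$$\beta\coth^2q\phi=\coth^2\big(\tau(2q)/2\big).$$

It follows that $\|y-y^*\|_S\le2e^{-K\tau(2q)}R(x^*)$. By (2.3) and $C\succeq I$,

$$E(x(y))^2\le\|S(y-y^*)\|^2\le(1+\alpha^2)\beta\,\|y-y^*\|_S^2.$$

*Lower bounds.* Take $n$ and $m-n$ sufficiently large in terms of $K,M,\alpha,\beta$. We embed a chain problem, with $W=I$ and $P=0$ on the orthogonal complement of the chain. The complement can only add to the error.

We keep a counter $t$, initially $0$, such that the vectors $v_j,g_j$ with $j\le t$ have been fixed. Every later chain vector is chosen in its proper block, orthogonal to the earlier ones and to all vectors presented by the method, including the current one. The chain component of the current vector thus lies in

$$\mathcal U_t=\operatorname{span}\{v_j,g_j:\ j\le t\}.$$

The space spanned by links $1,\dots,t+1$ contains $\mathcal U_t$ and is contained in $\mathcal U_{t+1}$. We answer requests as follows.

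- At a call to $W$, end the current cell with link $t+1$ and increase $t$ by one. By (4.4), the answer depends only on the cells completed so far.
- At a product with $P$, increase $t$ by one if $t$ is odd. At a product with $P^{\rm T}$, do so if $t$ is even. By the definition of $P$, the answer involves only vectors that are now fixed.

At the end, $t\le K+M$.

For an alternating method we have the stronger bound $t\le M+2$. Indeed, $t$ is even after a product with $P$ and odd after a product with $P^{\rm T}$. From the end of one such product to the end of the next, $t$ changes parity and grows by at most two, hence by exactly one. After the first product $t\le2$, and a final call to $W$ adds at most one.

Choose all remaining chain vectors orthogonal also to the output $x$. The chain component of $b-Ax$ then lies in $\mathcal U_{t+1}$, and so in links $1,\dots,t+2$. End a cell with link $t+2$. Append at least $1/\tau(1)$ cells of length one, in such a number that $L$ is even.

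The first $t+2$ links form at most $K+1$ cells. By concavity and $\tau(0)=0$, their weight satisfies

$$T\le J\,\tau\big((t+2)/J\big)\qquad\text{for every integer }J\ge K+1.$$

Lemma 4.1 with $J=K+1$ gives (4.8). For an alternating method with $M=2qK$, we have $t+2\le2q(K+2)$, and $J=K+2$ gives the lower bound in (4.6). Formula (4.7) follows from (4.6) and (4.1). □

For $q=1$, the factor (4.7) is

$$1-\frac{2}{1+\sqrt{(1+\alpha^2)\beta}}. \tag{4.9}$$

Thus the CG method of [14] has the best possible worst-case factor among alternating methods with the same numbers of operations, even if they may solve with $W$.

A solve with $W_{22}$ is not a call to $W$, so Theorem 4.2 does not cover SOR. The next result shows that, for $\alpha\ge1$ and large $\beta$, the worst-case number of steps per digit is larger for SOR than for CG by a factor at least of order $\beta$.

**Proposition 4.3.** *If $\alpha\ge1$ and $\beta\ge3$, there is a problem in $\mathcal C(\alpha,\beta)$ with $m=4$ and $n=2$ on which the SOR iteration has spectral radius at least $1-16/(\alpha\beta^{3/2})$ for every $\omega$.*

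**Proof.** Take $A_1=I$, $P=\operatorname{diag}(\alpha,1)$, any $b$ outside the range of $A$, and

$$W_{11}=\operatorname{diag}\big(\beta,\tfrac{\beta+1}2\big),\qquad W_{22}=\operatorname{diag}\big(1,\tfrac{\beta+1}2\big),\qquad W_{12}=\operatorname{diag}\big(0,\tfrac{\beta-1}2\big).$$

Then $W_{22}^{-1}S=\operatorname{diag}\big(1+\alpha^2\beta,\ 4/(\beta+1)\big)$. By (2.4) we may assume that $0<\omega<2/(1+\alpha\sqrt\beta)<1$.

Put $\mu=\sqrt{1-4/(\beta+1)}$, and let $t$ be the positive root of $t^2-\omega\mu t-(1-\omega)=0$. By (2.5), $t^2$ is an eigenvalue of the iteration. We have $t\ge\omega\mu$ and $(1-t)(1+t-\omega\mu)=\omega(1-\mu)$. Hence $1-t\le\omega(1-\mu)\le8/(\alpha\beta^{3/2})$. The result follows from $t^2\ge1-2(1-t)$. □

## 5. Remarks and conclusions

Theorems 3.1 and 3.2 show in what sense Björck's conjecture holds for methods that solve only with the diagonal blocks of $W$. Algorithm 3.1 satisfies (1.2) exactly after $\operatorname{rank}W_{12}+1$ steps of its second stage. At a cost independent of the dimension, the inequality can be guaranteed only up to a factor $\sqrt{1+\varepsilon^2}$, and for fixed $k$ the algorithm reduces $\varepsilon$ at the optimal rate. Unlike SOR, it needs solves with $W_{11}$ and stores $O(k)$ vectors. We do not know whether the same guarantee is possible with short recurrences.

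Theorem 4.2 exhibits a trade-off that bounds up to constant factors cannot show. For a relative accuracy $\delta$, write

$$K=\tfrac12\kappa_1\sqrt\beta\,\log(1/\delta),\qquad M=\kappa_2\,\alpha\sqrt\beta\,\log(1/\delta),$$

with $\kappa_1,\kappa_2>0$ fixed. Let $\delta\to0$ and then $\alpha,\beta\to\infty$. By (4.8), every $(K,M)$-method that guarantees this accuracy, alternating or not, must satisfy

$$\kappa_1\tanh(\kappa_2/\kappa_1)\ge1.$$

In the same limit, Algorithm 4.1 with $q=\lfloor\alpha\kappa_2/\kappa_1\rfloor$ succeeds whenever the inequality is strict. Either constant can therefore be brought close to $1$, but the larger of the two is always at least $\coth1\approx1.313$.

For finite $\alpha$, the optimal factor of non-alternating $(K,2qK)$-methods is located only between $e^{-\tau(2q+1)}$ and $e^{-\tau(2q)}$. Our lower bounds also leave randomized methods open; for a single linear system, randomized lower bounds that are sharp up to a constant factor are given in [1].

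In Algorithm 3.1, $GG^{\rm T}$ is the Nyström approximation of $S-C$ on $\mathcal K_k$; such approximations are used for preconditioning in [3]. Step (4) resembles the final recovery step in the constraint-preconditioned CG method studied by Foschi [2]. That method solves an auxiliary least squares problem with the whole matrix $A$ at every step, whereas our auxiliary problem has at most $k$ unknowns. We have made no numerical experiments, and the behaviour of Algorithm 3.1 in floating-point arithmetic remains to be studied.

## References

[1] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[2] P. Foschi, Preconditioned conjugate gradient methods for the estimation of general linear models, arXiv:2510.14471, 2025.

[3] Z. Frangella, J.A. Tropp and M. Udell, Randomized Nyström preconditioning, *SIAM J. Matrix Anal. Appl.* **44** (2023) 718–752.

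[4] R. Freund, A note on two block SOR methods for sparse least squares problems, *Linear Algebra Appl.* **88/89** (1987) 211–221.

[5] A. Greenbaum, *Iterative Methods for Solving Linear Systems* (SIAM, Philadelphia, 1997).

[6] R.A. Horn and C.R. Johnson, *Matrix Analysis* (Cambridge Univ. Press, Cambridge, 2nd ed., 2013).

[7] D.J. James, Order-reducing conjugate gradients versus block AOR for constrained least-squares problems, *Linear Algebra Appl.* **154–156** (1991) 23–43.

[8] O.G. Johnson, C.A. Micchelli and G. Paul, Polynomial preconditioners for conjugate gradient calculations, *SIAM J. Numer. Anal.* **20** (1983) 362–376.

[9] C. Li and D.J. Evans, Preconditioned conjugate gradient method and generalized successive overrelaxation method for the least squares problems, *Int. J. Comput. Math.* **79** (2002) 593–602.

[10] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992) 153–175.

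[11] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, in: *Proc. AISTATS* (2022); arXiv:2102.11079.

[12] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee and L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, in: *Proc. ICML* (2017); arXiv:1702.08704.

[13] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).

[14] J.Y. Yuan, Numerical methods for generalized least squares problems, *J. Comput. Appl. Math.* **66** (1996) 571–584.

[15] J.Y. Yuan and X.Q. Jin, Direct iterative methods for rank deficient generalized least squares problems, *J. Comput. Math.* **18** (2000) 439–448.
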